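\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CF}{C_{\mathrm F}}

\begin{document}

\title{Error Correction at a Self-powered Relay:\\ The Lossless Binary Two-hop Channel at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary two-hop channel whose relay is powered only by the pulses it receives, and stores them in a battery of size $U$. Abdollahi Bafghi, Mirmohseni and Aref, who introduced this channel, asked for coding schemes for a noisy first hop and for tight upper bounds. We give a scheme and a converse of matching order when one received pulse pays for one transmitted pulse and the hops are binary symmetric channels with small crossover probabilities. Let both probabilities equal $p$, and let $h$ be the binary entropy function. For $U$ up to a small power of $1/p$, the finite battery costs $\Theta(h(p)\min\{1,\log^2(1/p)/U\})$ in capacity. For $U$ above an absolute constant, the best code gains $\Theta(p\min\{\sqrt U,\log(1/p)\})$ over symbol-by-symbol forwarding. Thus error correction at the relay sets in at battery size $\log^2(1/p)$, regardless of the relay's computing power. If instead the second hop has crossover probability $\alpha p$ with $0<\alpha<1$ fixed, a finite battery attains the infinite-battery capacity exactly, and the smallest such battery has size $\Theta(\log^2(1/p))$ as $p\to0$.
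\end{abstract}

\section{Introduction}
A relay is useful because it regenerates the signal. It waits for a whole codeword, removes the errors and sends a clean codeword, so that the noise of successive hops does not accumulate. A relay that lives on the energy of the received signal has a difficulty with this procedure. It can store data for as long as it likes, but it can store only a little energy. Unless energy is to be wasted, the number of pulses it has sent must always stay close to the number it has received. Hence it has to react to symbols that it has not yet decoded, and some of these symbols are wrong. The question is how large a battery it needs in order to correct errors at all.

The trade-off between rate and delivered energy on one link was formulated by Varshney \cite{varshney}. For a transmitter with random energy arrivals, Ozel and Ulukus found the Gaussian capacity with unlimited storage \cite{ozel}. Finite storage is much harder, even for the binary channel with a unit battery, which was studied by Tutuncuoglu et al.\ \cite{tutuncuoglu} and by Shemuel, Sabag and Permuter \cite{shemuel}. In these three works the energy arrivals carry no message. Fouladgar and Simeone treated a relay that reuses the energy of its received signal, without a limit on storage \cite{fouladgar}. Popovski, Fouladgar and Simeone studied a two-way channel in which each received ``1'' pays for one transmitted ``1'' \cite{popovski}. Zlatanov, Ng and Schober considered a relay that powers the source, with zero or unlimited storage \cite{zlatanov}.

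The two-hop relay channel with finite battery (THRC-FB) is due to Abdollahi Bafghi, Mirmohseni and Aref \cite{source}. There, $m$ received pulses pay for one transmitted pulse. They obtained achievable rates for a noiseless first hop by using one codebook for each battery level, and they left two problems open: noise in the first hop, and a tight upper bound. Their later paper \cite{journal} gives achievable rates with noise in either or both hops, for $m>1$. These results do not tell whether the rate loss of such schemes is unavoidable.

In this paper, we treat both problems for lossless reuse of energy ($m=1$) and binary symmetric hops at low noise. Let $p$ and $q$ be the crossover probabilities of the two hops, and let $L=\log(1/p)$. First, for $q$ at most a fixed positive power of $p$ and $U$ at most a small power of $1/p$, we show that the battery lowers the second-hop term of the cut-set bound by $\Theta(h(p)\min\{1,L^2/U\})$. Next, for $q=O(p)$, we determine the order of the gain over forwarding. When $q=p$ and $U$ exceeds a constant, it is $\Theta(\min\{\sqrt U,L\})$ bits per first-hop error. Together, the two results locate the onset of error correction at $U\asymp L^2$. When $q/p$ is fixed in $(0,1)$, they give the exact capacity for all batteries above a threshold of this order. For comparison, the rates of \cite{source}, evaluated at $m=1$ and $q=O(p)$, need a battery polynomial in $1/p$ merely to match forwarding (Section~\ref{sec:disc}).

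Both proofs view the relay as a counter that must follow the running total of its input while ignoring most single bit flips. A similar task arises in differentially private counting. Our scheme borrows the binary tree of Dwork et al.\ \cite{dwork} and of Chan, Shi and Song \cite{chan}. In place of additive noise, each node of our tree uses a random split that conserves energy and preserves the input distribution exactly. The split is stabilized by correlated sampling \cite{kleinberg,holenstein}. Our converse starts by telescoping maxima along a tree, an idea taken from the privacy lower bounds of Bairaktari, Dahl and Larsen \cite{bdl}; see also Harrison and Leeman \cite{harrison}. Those bounds do not give ours. Their $\log^2$ bound assumes bounded likelihood ratios, which a relay need not have, and closeness in total variation alone permits error of order $\log^{3/2}$. We obtain the missing factor from the causality of the relay (Lemma~\ref{lem:battery}).

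\section{System Model}
We consider a transmitter, a full-duplex relay and a receiver. There is no direct link and no feedback, and only the relay is limited in energy.

\textbf{Notation}: We write $X^t=(X_1,\ldots,X_t)$ and $[a:b]=\{a,\ldots,b\}$. The $i$-th unit vector is $e_i$, and $(x)_+=\max\{x,0\}$. The weight of a binary word is its number of ones. The expectation of $X$ times the indicator of an event $\mathcal A$ is $\E[X;\mathcal A]$. Logarithms have base 2, $h$ is the binary entropy function, and $p*q=p(1-q)+q(1-p)$. Throughout, $L=\log(1/p)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameter ($\gamma$, $K$ or $\alpha$) fixed in the statement being proved.

In slot $i$ the transmitter sends the bit $X_{1,i}$ and the relay sends the bit $X_{2,i}$. The relay and the receiver observe
\begin{equation*}
Y_{2,i}=X_{1,i}\oplus Z_i,\qquad Y_{3,i}=X_{2,i}\oplus Z'_i,
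\end{equation*}
where all the noise bits are independent, $P(Z_i=1)=p$ and $P(Z'_i=1)=q$. The battery has integer size $U\ge1$. Its level $U_i$ before slot $i$ satisfies $U_1=0$ and
\begin{equation}\label{eq:battery}
X_{2,i}\le U_i,\qquad U_{i+1}=\min\{U_i-X_{2,i}+Y_{2,i},\,U\}.
\end{equation}
An \emph{overflow} occurs when $U_i-X_{2,i}+Y_{2,i}>U$.

A $(2^{nR},n,U)$ code has an encoder that maps a uniform message $M\in[1:2^{nR}]$ to $X_1^n$, relay functions $X_{2,i}=x_{2,i}(Y_2^{i-1})$ that obey \eqref{eq:battery} for every received sequence, and a decoder that estimates $M$ from $Y_3^n$. The data memory and the computation of the relay are unrestricted. The capacity $C=C(p,q,U)$ is the supremum of the rates at which the average error probability can be made to vanish. It is nondecreasing in $U$.

Forwarding, $X_{2,i+1}=Y_{2,i}$, always obeys \eqref{eq:battery}. Together with the cut-set bound, this gives
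\begin{equation}\label{eq:trivial}
1-h(p)-h(q)\;\le\;\CF:=1-h(p*q)\;\le\; C\;\le\;\min\{1-h(p),1-h(q)\}.
\end{equation}
The right side is the capacity with an unlimited battery.

\section{Noisy THRC-FB: Loss due to the Battery}\label{sec:loss}
This section compares $C$ with the right side of \eqref{eq:trivial}. We begin with two lemmas. The first, used in the converse, limits how long a battery can hold on to the extra unit created by a flipped bit. The second, used for achievability, constructs a device that holds this unit for a long time.

Let $w=3^J$ with $J\ge1$. For $j\in[0:J]$, cut $[1:w]$ into consecutive intervals of length $3^j$, called \emph{cells of level $j$}. Let $\Gamma_j(i)$ be the cell of level $j$ that contains $i$. For a function $f$ on $\{0,1\}^w$, let $\partial_if(y)$ be its value with $y_i$ set to 1, minus its value with $y_i$ set to 0.

\begin{lemma}\label{lem:battery}
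Let $B_1,\ldots,B_w:\{0,1\}^w\to[0,U]$, where $B_t(y)$ depends only on $y^t$. Let $\lambda_i(y)$ be the least $j\in[0:J]$ such that $\partial_iB_t(y)\ne1$ for some $t\ge i$ in $\Gamma_j(i)$, and let $\lambda_i(y)=J+1$ if there is no such $j$. Put $\lambda=\lambda_i(Y)$, where $i\in[1:w]$ and $Y\in\{0,1\}^w$ are independent and uniform. There is an absolute constant $c\ge1$ such that, for every $b\ge1$,
\begin{equation}\label{eq:core}
\E\lambda\le c\left(\frac Ub+b\,P(\lambda\le J)+\log(2b)\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Step 1 (one statistic for each cell):}
Let $\hat B_\Gamma=\max_{t\in\Gamma}B_t$. If the cell $\Gamma$ has left, middle and right thirds $\Gamma^-,\Gamma^0,\Gamma^+$, put $T_\Gamma=\hat B_{\Gamma^+}-\hat B_{\Gamma^-}$. Then
\begin{equation*}
\hat B_\Gamma-\tfrac13\big(\hat B_{\Gamma^-}+\hat B_{\Gamma^0}+\hat B_{\Gamma^+}\big)\ge\tfrac13|T_\Gamma|.
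\end{equation*}
Average over the cells of each level and add over the levels. The left side telescopes, so with $T_j=T_{\Gamma_j(i)}$ we get
\begin{equation}\label{eq:telescope}
\sum_{j=1}^J\E|T_j|\le3U.
\end{equation}
If $i$ lies in the middle third of $\Gamma_j(i)$ and $\lambda_i>j$, then $\partial_iT_j=1$. Indeed, raising $y_i$ leaves $B_t$ unchanged on the left third and raises it by one throughout the right third.

\textit{Step 2 (passing to smaller cells):}
Fix $j\in[1:J]$, and put $b_k=b(2/3)^{j-k}$ for $k\in[0:j]$. We define functions $f_\Gamma$ and $g_\Gamma$ for all cells of level at most $j$, from the top down. At level $j$, let $f_\Gamma=T_\Gamma$. At each level $k$, let $g_\Gamma$ be $f_\Gamma$ clipped to $[-b_k,b_k]$. If $\Gamma'=[s+1:t]$ is one of the thirds of $\Gamma$, let
\begin{equation*}
f_{\Gamma'}=\E[g_\Gamma\mid Y^t]-\E[g_\Gamma\mid Y^s].
\end{equation*}
The three functions $f_{\Gamma'}$ are orthogonal martingale increments, so their second moments add up to at most $\E g_\Gamma^2\le\E f_\Gamma^2$. Write $f_k$ and $g_k$ for the functions of the cell $\Gamma_k(i)$. For $k<j$ we obtain
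\begin{equation*}
\E f_k^2\le3^{k-j}\,\E g_j^2\le3^{k-j}\,b\,\E|T_j|.
\end{equation*}
Hence $P(|f_k|>b_k)\le(3/4)^{j-k}\E|T_j|/b$. The same bound holds for $k=j$ by Markov's inequality, and so
\begin{equation}\label{eq:clipsum}
\sum_{k=0}^jP(|f_k|>b_k)\le\frac4b\,\E|T_j|.
\end{equation}

\textit{Step 3 (following the derivative):}
Now also fix an $i$ that lies in the middle third of $\Gamma_j(i)$, and write $P_i,\E_i$ for probability and expectation over $Y$ alone. Let $t_k$ be the right endpoint of $\Gamma_k(i)$. The event $\{\lambda_i>k\}$ is determined by $Y^{t_k}$. For $k\in[0:j]$, define
\begin{equation*}
\pi_k=P_i(\lambda_i>j\mid Y^{t_k}),\qquad
\varepsilon_k=\E_i\big[(\pi_k-\partial_ig_k)_+\,;\,\lambda_i>k\big].
\end{equation*}
Note that $\pi_k=0$ when $\lambda_i\le k$. Clipping is monotone and 1-Lipschitz, so
\begin{equation*}
(\pi_k-\partial_ig_k)_+\le1+(-\partial_if_k)_+\le1+(\pi_k-\partial_if_k)_+.
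\end{equation*}
Moreover, $\partial_ig_k=\partial_if_k$ unless $|f_k|>b_k$ at $Y$ or at $Y\oplus e_i$. Therefore
\begin{equation}\label{eq:clip}
\varepsilon_k\le\E_i\big[(\pi_k-\partial_if_k)_+\,;\,\lambda_i>k\big]+2P_i(|f_k|>b_k).
\end{equation}
For $k=j$ the expectation on the right is zero, by Step 1. For $k<j$, the subtracted term in the definition of $f_k$ does not depend on $Y_i$, and $\partial_i$ commutes with conditioning on $Y^{t_k}$. Thus
\begin{equation*}
\pi_k-\partial_if_k=\E_i\big[\pi_{k+1}-\partial_ig_{k+1}\mid Y^{t_k}\big].
\end{equation*}
By Jensen's inequality, the expectation in \eqref{eq:clip} is then at most
\begin{equation*}
\E_i\big[(\pi_{k+1}-\partial_ig_{k+1})_+\,;\,\lambda_i>k\big]
\le\varepsilon_{k+1}+2b_{k+1}P_i(\lambda_i=k+1).
\end{equation*}
At the bottom level, $P_i(\lambda_i>j)=\E_i[\pi_0;\lambda_i>0]\le\varepsilon_0+2b_0$. Combining these inequalities,
\begin{equation}\label{eq:fixedi}
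P_i(\lambda_i>j)\le2\sum_{k=0}^jP_i(|f_k|>b_k)+2\sum_{k=1}^jb_kP_i(\lambda_i=k)+\min\{1,2b(2/3)^j\}.
\end{equation}

\textit{Step 4 (adding over the levels):}
Let $\chi_j$ be the indicator that $i$ lies in the middle third of $\Gamma_j(i)$. The right side of \eqref{eq:fixedi} bounds $\chi_jP_i(\lambda_i>j)$ for every $i$. Average over $i$, add over $j$, and use \eqref{eq:telescope} and \eqref{eq:clipsum}:
\begin{equation*}
\E\sum_{1\le j<\lambda}\chi_j\le\frac{24U}b+6b\,P(\lambda\le J)+\log_{3/2}(2b)+3.
\end{equation*}
The $\chi_j$ depend on distinct ternary digits of $i-1$, so they are independent with mean $1/3$. Let $\Xi=\max_{0\le l\le J}\big(l/4-\sum_{j=1}^l\chi_j\big)$. Hoeffding's inequality gives $\E\Xi\le\sum_{l\ge1}(l/4)e^{-l/72}<\infty$. Since $\lambda\le1+4\Xi+4\sum_{1\le j<\lambda}\chi_j$, we obtain \eqref{eq:core}.
\end{IEEEproof}

\begin{lemma}\label{lem:tree}
Let $\rho$ be a unimodal p.m.f.\ on a finite interval of integers, with largest value $\rho_{\max}$, and let $d\ge1$. There is a random map from inputs $V_1,V_2,\ldots$ to outputs $O_1,O_2,\ldots$, all in the support of $\rho$, such that $O_t$ depends on the inputs only through $V^{t-1}$. If the inputs are i.i.d.\ with law $\rho$ and independent of the map, then:
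\begin{enumerate}
\item[(i)] The outputs are i.i.d.\ with law $\rho$.
\item[(ii)] For each $t$ there is an $l\le d+1$ such that $\sum_{k\le t}(V_k-O_k)$ is a sum of $l$ variables minus a sum of $l$ others, these $2l$ variables being i.i.d.\ with law $\rho$.
\item[(iii)] For each $k$, the following holds with probability at least $1-8d\rho_{\max}$. Changing $V_k$ by $+1$ or by $-1$, within the support, changes the output with index $2^d(\lceil k/2^d\rceil+1)$ by the same amount and changes no other output.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\textit{Splitting a sum:}
Let $S$ be the sum of two independent variables with law $\rho$, and let $\mu$ be its p.m.f. Let $\rho_s$ be the law of the first summand given $S=s$, with $\rho_s=\rho$ if $\mu(s)=0$. Independently of $S$, draw i.i.d.\ points $(a_r,\xi_r)$, $r\ge1$, uniformly from the product of the support of $\rho$ and $[0,1]$. Let $A(s)=a_r$ for the first $r$ with $\xi_r<\rho_s(a_r)$. This is correlated sampling \cite{kleinberg,holenstein}. Since $A(s)$ has law $\rho_s$, the two parts $A(S)$ and $S-A(S)$ are independent with law $\rho$.

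We have $A(s)=A(s')$ whenever the first point accepted for $s$ or $s'$ is accepted for both. Hence $P(A(s)\ne A(s'))\le\|\rho_s-\rho_{s'}\|_1$. By the triangle inequality, $\mu(s)\|\rho_s-\rho_{s'}\|_1\le2\|\mu(s)\rho_s-\mu(s')\rho_{s'}\|_1$. So, for either sign,
\begin{equation}\label{eq:split}
P\big(A(S\pm1)\ne A(S)\big)\le2\sum_{s,a}\rho(a)\,|\rho(s-a)-\rho(s\pm1-a)|=4\rho_{\max},
\end{equation}
where the equality uses unimodality.

\textit{The tree:}
Put $V_{0,k}=V_k$. For $j\in[1:d]$ and $k\ge1$, apply an independent copy of $A$ to $S=V_{j-1,2k-1}+V_{j-1,2k}$, and set $A_{j,k}=A(S)$ and $V_{j,k}=S-A(S)$. These two values depend only on the first $2^jk$ inputs. Also draw $d+1$ initial values $A_{1,0},\ldots,A_{d,0},V_{d,0}$ independently from $\rho$. For $k\ge0$ define
\begin{equation*}
O_t=\begin{cases}A_{j,k},&t=2^jk+2^{j-1},\ j\in[1:d],\\ V_{d,k},&t=2^d(k+1).\end{cases}
\end{equation*}
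Every $t\ge1$ occurs exactly once, and $O_t$ depends only on earlier inputs.

Start from $V_1,\ldots,V_t$ and perform all the splits with $2^jk\le t$. Each split replaces two members of an i.i.d.\ list by two others with the same sum, and the list remains i.i.d. Append the $d+1$ initial values. Then $O_1,\ldots,O_t$ occupy $t$ fixed, distinct places in the resulting list, which proves (i). If $l$ of them are initial values, exactly $l$ of the non-initial members are unused, which proves (ii).

Finally, $V_k$ lies below $d$ splits. By \eqref{eq:split}, with probability at least $1-8d\rho_{\max}$ all of them satisfy $A(S-1)=A(S)=A(S+1)$. A unit change in $V_k$ then passes up to $V_{d,\lceil k/2^d\rceil}$ without changing any $A_{j,k'}$. This proves (iii).
\end{IEEEproof}

\begin{theorem}\label{thm:loss}
For every $\gamma\in(0,1]$ there are constants $p_0,\theta,c_1,c_2>0$ with the following property. Let $0<p\le p_0$, $0\le q\le p^\gamma$ and $1\le U\le p^{-\theta}$, and put
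\begin{equation*}
\Delta=h(p)\min\left\{1,\frac{\log^2(1/p)}U\right\}.
\end{equation*}
Then the capacity of the lossless THRC-FB \eqref{eq:battery} satisfies
\begin{equation*}
\min\{1-h(p),\,1-h(q)-c_2\Delta\}\;\le\;C\;\le\;\min\{1-h(p),\,1-h(q)-c_1\Delta\}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
We take $\theta\le\gamma/20$ and assume throughout that $p$ is small. We prove the lower bound first. The scheme is block Markov coding in which the message decoded in the previous block selects \emph{maps}, which the relay applies to the symbols it is now receiving. This way of combining decoding with immediate relaying is used by El Gamal, Hassanpour and Mammen \cite{delays}.

Call a random map $G:\{0,1\}^n\to\{0,1\}^n$ a \emph{forwarder} if it has two properties. First, $G(y)_t$ depends on $y$ only through $y^{t-1}$. Second, if $Y$ is uniform and independent of $G$, then $G(Y)$ is uniform. Its \emph{imbalance} is the random variable $\max_t|\sum_{i\le t}(Y_i-G(Y)_i)|$. In the next two lemmas $Y=X\oplus Z$, where $X$ is uniform, $Z$ is the first-hop noise, and $X,Z,G$ are independent.

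\begin{lemma}\label{lem:code}
Let $G$ be a forwarder of length $n\ge(U+L)/p^2$ whose imbalance exceeds $U/2-1$ with probability at most $p^2$. Then
\begin{equation*}
C\ge\min\Big\{1-h(p),\;1-h(q)-\tfrac1nH\big(G(Y)\mid X,G\big)-O(p^2)\Big\}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Divide time into frames of $r+n$ slots, where $r=\lceil16(U+L)\rceil$. The relay keeps a counter that is reset to zero at the start of each frame and then follows \eqref{eq:battery}. The true battery level is never below this counter. Before each frame the relay chooses a realization of $G$. It is silent for $r$ slots. In the other $n$ slots it receives a word $Y$ and sends $G(Y)$, except that it sends 0 whenever the counter is zero.

The frames are then uses of a discrete memoryless relay channel, with transmitter input $\mathbf X_1\in\{0,1\}^{r+n}$, relay input $G$, and outputs $\mathbf Y_2,\mathbf Y_3$. By the decode-and-forward bound of Cover and El Gamal \cite{cover}, for any joint law of the inputs its capacity is at least
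\begin{equation*}
\min\{I(\mathbf X_1;\mathbf Y_2\mid G),\;I(\mathbf X_1,G;\mathbf Y_3)\}.
\end{equation*}
Take $\mathbf X_1$ uniform and independent of $G$, and let $X$ be its last $n$ bits. The first term equals $(r+n)(1-h(p))$.

By Hoeffding's inequality, the counter reaches $U$ in the first $r$ slots except with probability at most $e^{-r/8}\le p^2$. Suppose that it does, and that the imbalance is at most $U/2-1$. The numbers $U/2+\sum_{i\le t}(Y_i-G(Y)_i)$ then lie in $[1,U]$, and by induction they bound the counter from below. So the relay sends exactly $G(Y)$, except with probability at most $2p^2$. Fano's inequality and the uniformity of $G(Y)$ give
\begin{align*}
I(\mathbf X_1,G;\mathbf Y_3)&\ge I\big(X,G;G(Y)\oplus Z'\big)-1-2p^2n\\
&\ge n-nh(q)-H\big(G(Y)\mid X,G\big)-1-2p^2n.
\end{align*}
Divide by $r+n$ and use $r/n=O(p^2)$.
\end{IEEEproof}

\begin{lemma}\label{lem:entropy}
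(a) We have $H(G(Y)\mid X,G)\le h(p)\sum_{i=1}^nP\big(G(Y\oplus e_i)\ne G(Y)\big)$.

(b) Let $[1:n]$ be partitioned into windows of $w$ consecutive slots. Suppose that $H(G(Y\oplus e_i)\mid Y,G)\le\log w-g$ for each window, where $i$ is uniform in the window and independent of $(Y,G)$. Then
\begin{equation*}
\tfrac1nH\big(G(Y)\mid X,G\big)\le h(p)-p(1-p)^{w-1}g.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Given $(X,G)$, the word $G(Y)$ is a function of $Z$. Hence $H(G(Y)\mid X,G)=nh(p)-H(Z\mid G(Y),X,G)$. For a window $W$, let $Z_W$ be $Z$ with its entries outside $W$ set to zero, and let $Y'=Y\oplus Z_W$. Then $Y'$ is uniform and independent of $(Z_W,G)$. Apply the chain rule over the windows, and condition each term on all the noise outside its window:
\begin{equation*}
H\big(Z\mid G(Y),X,G\big)\ge\sum_WH\big(Z_W\mid G(Y'\oplus Z_W),Y',G\big).
\end{equation*}
For $W=\{i\}$ the summand equals $h(p)P(G(Y'\oplus e_i)=G(Y'))$, which gives (a). For (b), condition also on the weight of $Z_W$ and keep only the case of weight one. The summand is then at least $wp(1-p)^{w-1}g$.
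\end{IEEEproof}

\textit{Generation of the relay maps:}
If $U\le400L^2$, then $h(p)\le400\Delta$ and the lower bound follows from \eqref{eq:trivial}. Otherwise, put
\begin{equation*}
d=\lceil3L\rceil,\qquad D=\big\lfloor(U/(40L))^2\big\rfloor,\qquad n=(2^d-1)D,
\end{equation*}
so that $(U+L)/p^2\le n\le p^{-4}$. Cut $[1:n]$ into blocks of length $D$. Generate the map of Lemma~\ref{lem:tree} with $\rho$ the Binomial$(D,1/2)$ law, for which $\rho_{\max}\le D^{-1/2}$. For each block and each $s\in[0:D]$, independently generate a uniformly random word of length $D$ and weight $s$.

\textit{Encoding at the relay:}
The weights of the received blocks are the inputs $V_1,V_2,\ldots$ of the tree. In block $t$ the relay sends the word of weight $O_t$ generated for that block. By Lemma~\ref{lem:tree}(i), this defines a forwarder $G$.

\textit{Energy and rate analysis:}
The sum $\sum_{i\le t}(Y_i-G(Y)_i)$ has three parts: the contribution of the completed blocks, the sum of $Y_i-1/2$ in the current block, and the sum of $1/2-G(Y)_i$ in the current block. By Lemma~\ref{lem:tree}(ii) and uniformity, each part is distributed as a sum of at most $2(d+1)D\le8LD$ independent fair signs $\pm1/2$. By Hoeffding's inequality, it exceeds $U/8$ in absolute value with probability at most
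\begin{equation*}
2\exp\big(-U^2/(256LD)\big)\le2e^{-6.25L}\le2p^9.
\end{equation*}
So the imbalance is at most $3U/8\le U/2-1$, except with probability at most $6np^9\le p^2$.

Flipping one bit of $Y$ changes one input of the tree by one unit. Only outputs with index below $2^d$ are used. By Lemma~\ref{lem:tree}(iii), the flip therefore changes $G(Y)$ with probability at most $8d/\sqrt D=O(L^2/U)$. Lemma~\ref{lem:entropy}(a) gives $H(G(Y)\mid X,G)/n=O(\Delta)$. Since $p^2=O(\Delta)$, Lemma~\ref{lem:code} gives the lower bound.

\textit{Converse, one window:}
Let $\bar q=\max\{p,q\}$, and let $w=3^J$ be the largest power of 3 not exceeding $p^{-\gamma/10}$. Then $\bar q\le w^{-10}$ and $J=\Theta(L)$. For a parameter $a\in(0,1]$, define
\begin{equation*}
\psi(\ell)=\log\big(1+a6^{-\ell}/\bar q\big)\ \text{ for }\ell\in[0:J],\qquad\psi(J+1)=0.
\end{equation*}
Thus $0\le\psi\le L+1$. Let $\ell(i,t)$ be the level of the smallest cell containing both $i$ and $t$. The next lemma shows that an error which soon affects the relay's output acts as noise at the receiver.

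\begin{lemma}\label{lem:window}
Fix $F:\{0,1\}^w\to\{0,1\}^w$ and $x\in\{0,1\}^w$. Put $\ell_i(F,x)=\ell(i,t)$ if $F(x\oplus e_i)$ and $F(x)$ first differ at position $t$, and $\ell_i(F,x)=J+1$ if they are equal. Let $Z,Z'$ be the noise words of the two hops in $w$ slots, and let $N=F(x\oplus Z)\oplus Z'$. Then
\begin{equation*}
H(N)\ge wh(q)+p(1-2w\bar q)\sum_{i=1}^w\psi\big(\ell_i(F,x)\big)-6wpa.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We have $H(N)=wh(q)+I(Z;N)$. For every positive function $\phi$,
\begin{equation}\label{eq:variational}
I(Z;N)\ge\E\log\phi(Z,N)-\E\log\sum_zP(Z=z)\phi(z,N),
\end{equation}
because the difference of the two sides is a conditional relative entropy. Take $\phi(e_i,v)=1+a6^{-\ell(i,t)}/\bar q$ if $v\ne F(x)$ and the first difference is at position $t$. Take $\phi=1$ in all other cases.

The event $\{Z=e_i,Z'=0\}$ has probability at least $p(1-2w\bar q)$, and on it $\log\phi(Z,N)=\psi(\ell_i(F,x))$. As $\phi\ge1$, this bounds the first term of \eqref{eq:variational}. For each $t$ we have $\sum_i6^{-\ell(i,t)}\le\sum_{k\ge0}3^k6^{-k}=2$. So the sum over $z$ is at most $1+2pa/\bar q$, and it equals 1 when $N=F(x)$. Since $P(N\ne F(x))\le2w\bar q$, the subtracted term is at most $4wpa\log e\le6wpa$.
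\end{IEEEproof}

\textit{Converse, reduction to uniform inputs:}
Put $\delta=3h(\bar q)$. By \eqref{eq:trivial}, it suffices to bound achievable rates $R>1-\delta$. Take a sequence of codes of rate $R$ with vanishing error probability, padded so that $w$ divides $n$. By Fano's inequality and data processing, for large $n$,
\begin{equation}\label{eq:highentropy}
\min\{H(Y_2^n),H(X_2^n)\}\ge I(M;Y_3^n)\ge n(R-o(1))\ge n(1-\delta).
\end{equation}
Cut $[1:n]$ into windows of length $w$, and choose one uniformly at random. Let $\Pi$ consist of its index and of all the symbols that the relay received before it. Given $\Pi$, the relay's output in the window is a function $F_\Pi(y)$ of the word $y$ received in the window. The battery level after the $t$-th slot of the window is a function $B_t(y)\in[0,U]$ of $y^t$. Let $\mathbf X$ and $\mathbf Y$ be the words sent and received on the first hop in the window.

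Expand $H(Y_3^n\mid M)$ over the windows, and condition each term on all earlier noise. This fixes $\Pi$ and $\mathbf X$, while the noise in the window keeps its law. Since $I(M;Y_3^n)\le n-H(Y_3^n\mid M)$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:conv1}
R\le1-h(q)-p(1-2w\bar q)\,\E\psi\big(\ell_i(F_\Pi,\mathbf X)\big)+6pa+o(1),
\end{equation}
where $i$ is uniform on $[1:w]$ and independent of everything else.

Let $\tilde Y$ be uniform on $\{0,1\}^w$ and independent of $(\Pi,i)$. By \eqref{eq:highentropy} and the chain rule, $H(\mathbf Y\mid\Pi)\ge w(1-\delta)$. By Pinsker's inequality, the total variation distance between $(\Pi,\mathbf Y)$ and $(\Pi,\tilde Y)$ is at most $\sqrt{w\delta}$. Also, $P(\mathbf X\ne\mathbf Y)\le wp$.

Next we show that overflows are rare. By \eqref{eq:highentropy}, the concavity of $h$ and Pinsker's inequality, the expected fractions of ones in $Y_2^n$ and in $X_2^n$ are both within $\sqrt\delta$ of $1/2$. The number of overflows is at most $\sum_t(Y_{2,t}-X_{2,t})$, whose mean is at most $2n\sqrt\delta$. So the chosen window contains an overflow with probability at most $2w\sqrt\delta$. If $\mathbf Y$ is replaced by $\tilde Y$, or by $\tilde Y\oplus e_i$, this probability is at most $3w\sqrt\delta$.

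Let $\lambda=\lambda_i(\tilde Y)$ be defined from the functions $B_t$ as in Lemma~\ref{lem:battery}. Inequality \eqref{eq:core} holds for each value of $\Pi$, and hence also after averaging over $\Pi$. If neither $\tilde Y$ nor $\tilde Y\oplus e_i$ causes an overflow, conservation of energy gives
\begin{equation*}
\partial_iB_t(\tilde Y)=1-\sum_{s\le t}\partial_i(F_\Pi)_s(\tilde Y)\qquad\text{for }t\ge i.
\end{equation*}
The two outputs agree up to position $i$. So the first $t\ge i$ with $\partial_iB_t\ne1$ is the first position at which they differ, and $\lambda=\ell_i(F_\Pi,\tilde Y)$.

It follows that replacing $(1-2w\bar q)\E\psi(\ell_i(F_\Pi,\mathbf X))$ by $\E\psi(\lambda)$ introduces an error of at most $(L+1)(2w\bar q+wp+7w\sqrt\delta)$. This is at most $1/w$ for small $p$, because $\bar q\le w^{-10}$ and $L=O(\log w)$. Thus \eqref{eq:conv1} becomes
\begin{equation}\label{eq:conv2}
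R\le1-h(q)-p\big(\E\psi(\lambda)-6a-1/w\big)+o(1).
\end{equation}
No upper bound on $U$ was used in deriving \eqref{eq:conv2}.

\textit{Converse, choice of parameters:}
Take $a=1/w$ and put $\kappa=P(\lambda\le J)$. For $\ell\le J$ we have $6^\ell\le w^2$, so $\psi(\ell)\ge7\log w$. Hence
\begin{equation}\label{eq:conv3}
R\le1-h(q)-7p\,(\kappa\log w-1/w)+o(1).
\end{equation}
Apply \eqref{eq:core} with $b=\max\{1,8cU/J\}$. Since $\log(2b)\le\theta L+O(1)$ and $J=\Theta(L)$, we can choose $\theta$ and then $p_0$ so that $c\log(2b)\le J/8$. If $\kappa\le1/2$, then
\begin{equation*}
J/2\le\E\lambda\le J/4+cb\kappa,
\end{equation*}
so $\kappa\ge J/(4cb)$. In either case $\kappa=\Omega(\min\{1,L^2/U\})$, uniformly in $n$. The term $1/w$ in \eqref{eq:conv3} is negligible in comparison, because $U/w\le3p^{\gamma/20}$. Finally, $p\log w=\Omega(h(p))$. Letting $n\to\infty$ gives $C\le1-h(q)-c_1\Delta$, and $C\le1-h(p)$ is part of \eqref{eq:trivial}.
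\end{IEEEproof}

\section{Noisy THRC-FB: Gain over Forwarding}
For $U\le L^2$, Theorem~\ref{thm:loss} shows that the battery loss $\Delta$ has the order of $h(p)$. It does not say how much better than forwarding a relay can be in this range. We now compare $C$ with $\CF$.

\begin{theorem}\label{thm:gain}
For every $K\ge1$ there are constants $p_0,U_0,c_3,c_4>0$ with the following property. Let $0<p\le p_0$ and $0\le q\le Kp$, and put $\Lambda=p\min\{\sqrt U,\log(1/p)\}$. Then the capacity of the lossless THRC-FB \eqref{eq:battery} satisfies
\begin{align*}
C&\le\min\{1-h(p),\,\CF+c_3\Lambda\}\qquad\text{for all }U\ge1,\\
C&\ge\min\{1-h(p),\,\CF+c_4\Lambda\}\qquad\text{for all }U\ge U_0.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The converse needs only a different choice of parameters in \eqref{eq:conv2}. For achievability, $U$ may stay fixed as $p\to0$, so we modify the forwarder to make its imbalance bounded with certainty.

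\textit{Converse:}
For small $p$ we have $q\le p^{1/2}$, so \eqref{eq:conv2} holds with $\gamma=1/2$. Take $a=1$. For $\ell\le J$ we have $\psi(\ell)\ge L-\log K-3\ell$. Since $L=O(J)$, it follows that $\psi(\ell)\ge L-O(1+\ell)$ for every $\ell\in[0:J+1]$. Inequality \eqref{eq:core} with $b=\sqrt U$ gives $\E\lambda=O(\sqrt U)$. As $h(p)=pL+O(p)$, we obtain
\begin{equation*}
C\le1-h(q)-h(p)+O(p\sqrt U)\le\CF+O(p\sqrt U).
\end{equation*}
By \eqref{eq:trivial}, also $C\le1-h(q)\le\CF+O(pL)$ and $C\le1-h(p)$.

\textit{Generation of the relay maps:}
Put
\begin{equation*}
d=\min\big\{\lfloor L\rfloor-1,\;\lfloor\sqrt U/5000\rfloor\big\},\qquad\beta=64d,\qquad D=(32\beta)^2.
\end{equation*}
By the choice of $p_0$ and $U_0$, we can make $d$ larger than any given constant. Let $n\ge(U+L)/p^2$ be a multiple of $2^dD$, and cut $[1:n]$ into blocks of length $D$. Generate the map of Lemma~\ref{lem:tree} with $\rho$ uniform on $[0:\beta-1]$. For each block, independently generate a random word of each weight as before, and a number $\xi$ uniform on $[0,1]$.

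\textit{Encoding at the relay:}
Let $\nu$ be the Binomial$(D,1/2)$ p.m.f., extended by zero. Write the weight of a received block as $S=\beta Q+V$ with $V\in[0:\beta-1]$. Call the block \emph{regular} if
\begin{equation*}
\xi\,\nu(S)<\min_{v\in[0:\beta-1]}\nu(\beta Q+v).
\end{equation*}
The remainders $V$ of the regular blocks, in order, are the inputs of the tree. In the block that follows the $k$-th regular block, the relay sends the word of weight $\beta Q+O_k$, where $Q$ is the quotient of that regular block. This weight lies in $[0:D]$, because the minimum above is positive. In the block that follows an irregular block of weight $S$, the relay sends the word of weight $S$. Its first block has an independent weight drawn from $\nu$.

\textit{Energy analysis:}
Let the \emph{label} of a block record whether it is regular, together with $Q$ if it is and $S$ if it is not. Given all the labels, the remainders of the regular blocks are i.i.d.\ uniform. By Lemma~\ref{lem:tree}(i), so are the $O_k$. Hence the transmitted weights are i.i.d.\ with law $\nu$, and we have defined a forwarder $G$.

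By Lemma~\ref{lem:tree}(ii), the tree contributes at most $(d+1)\beta$ to the imbalance. The delay of one block and the incomplete current block contribute at most $D$ each. So the imbalance is at most $2D+(d+1)\beta\le9\cdot10^6d^2\le U/2-1$.

\textit{Rate analysis:}
A block is irregular with probability at most $\beta\sum_s|\nu(s+1)-\nu(s)|\le2\beta/\sqrt D=1/16$. Call a slot $i$ \emph{good} if the following three conditions hold:
\begin{itemize}
\item its block is regular both for $Y$ and for $Y\oplus e_i$;
\item the remainder of this block for $Y$ is neither $0$ nor $\beta-1$;
\item the event in Lemma~\ref{lem:tree}(iii) holds for the rank $k$ of this block among the regular blocks.
\end{itemize}
For the last condition we apply the lemma given the labels, which fix $k$, and we extend the inputs by independent values. Each slot fails to be good with probability at most $2/16+2/\beta+8d/\beta<1/2$.

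Flipping a good slot changes no label. Given $Y$ and the randomness that generates $G$, the word $G(Y\oplus e_i)$ is then determined by $\lceil k/2^d\rceil$ and by the direction of the flip. A window of $2^d$ slots meets at most $2^d$ consecutive regular blocks, so its good slots produce at most four different words. For $i$ uniform in the window, we can describe $G(Y\oplus e_i)$ by one bit that tells whether $i$ is good, followed by two bits if it is and $d$ bits if it is not. Therefore
\begin{equation*}
H\big(G(Y\oplus e_i)\mid Y,G\big)\le3+d/2.
\end{equation*}
Apply Lemma~\ref{lem:entropy}(b) with windows of length $2^d\le1/(2p)$ and $g=d/2-3$. With Lemma~\ref{lem:code}, this gives
\begin{equation*}
C\ge\min\{1-h(p),\;1-h(q)-h(p)+pd/4-O(p)\}.
\end{equation*}
Finally,
\begin{equation*}
h(p)+h(q)-h(p*q)=H(Z_1\mid Z_1\oplus Z'_1)\le p+q+h(2pq)=O(p).
\end{equation*}
So the second term of the minimum is at least $\CF+pd/8$ once $d$ is large enough. Since $pd=\Omega(\Lambda)$, the proof is complete.
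\end{IEEEproof}

The two theorems determine the order of the battery size needed for error correction.

\begin{corollary}\label{cor}
Consider the lossless THRC-FB \eqref{eq:battery} as $p\to0$.

(a) Let $q=p$ and $U=U(p)$. Then $C=1-(2+o(1))h(p)$ if and only if $U/\log^2(1/p)\to0$. Also, $C=1-(1+o(1))h(p)$ if and only if $U/\log^2(1/p)\to\infty$.

(b) Let $q=\alpha p$ with $\alpha\in(0,1)$ fixed. For all small $p$ there is a finite $U^*(p)$ such that $C=1-h(p)$ if and only if $U\ge U^*(p)$. Moreover, $U^*(p)=\Theta(\log^2(1/p))$.
\end{corollary}

\begin{IEEEproof}
(a) We have $h(p)\sim pL$ and $1-\CF\sim2h(p)$, so the first equivalence follows from Theorem~\ref{thm:gain}. The second follows from Theorem~\ref{thm:loss}, using monotonicity in $U$ when $U>p^{-\theta}$.

(b) We have $h(q)/h(p)\to\alpha$. For $U=\lceil2c_2L^2/(1-\alpha)\rceil$ and small $p$, this gives $h(q)+c_2\Delta\le h(p)$. Theorem~\ref{thm:loss} then gives $C=1-h(p)$, and the same holds for all larger $U$. Conversely, $1-h(p)-\CF\sim\alpha pL$. So by Theorem~\ref{thm:gain}, $C=1-h(p)$ requires $c_3\sqrt U\ge(\alpha-o(1))L$.
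\end{IEEEproof}

\section{Discussions and Conclusions}\label{sec:disc}
For the lossless binary two-hop channel at low noise, we found the order of the capacity loss caused by a finite battery and the order of the gain over forwarding. With equally noisy hops, a relay whose battery is much smaller than $\log^2(1/p)$ does no better than a wire, to first order in $h(p)$. With a much larger battery it does as well, to the same order, as a relay with its own power supply.

\textbf{One codebook for each battery level}: For $m=1$, the rates of \cite{source} are at most $\min\{H(X_2\mid S),H(X_1\mid X_2,S)\}$, where $S$ is a stationary battery level. Suppose that this minimum is $1-\eta$. By Pinsker's inequality, the law of $(S,X_1,X_2)$ is within $\sqrt\eta$ in total variation of the law in which $X_1,X_2$ are fair bits independent of each other and of $S$. Let $\varphi(u)=(U+1/2-u)^2$. Since $\varphi(U+1)=\varphi(U)$, stationarity shows that $\varphi(S+X_1-X_2)-\varphi(S)$ has mean zero. This difference is bounded in absolute value by $2U+2$, and under the independent law its mean is $1/2$. Hence $\eta\ge(8U+8)^{-2}$. For $q=O(p)$, these rates therefore need $U=\Omega(h(p)^{-1/2})$ even to reach $\CF$, whereas a battery of order $\log^2(1/p)$ attains the cut-set bound in Corollary~\ref{cor}(b).

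\textbf{Energy loss}: Our theorems do not cover $m\ge2$, which is the case emphasized in \cite{source,journal}. There the relay must send fewer pulses than it receives, so its input and output cannot both be nearly uniform. If the loss is met by sending weaker pulses instead of fewer pulses, then \eqref{eq:battery} applies with a noisier second hop. Theorem~\ref{thm:loss} allows this up to $q=p^\gamma$.

\textbf{Constants and longer lines}: We have not optimized the constants, and the value of $U_0$ given by the proof is very large. The limit of $(1-C)/h(p)$ at a fixed ratio $U/\log^2(1/p)$, for $q=p$, remains open. So does the battery size needed in a line whose number of relays grows with $1/p$.

\end{document}
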